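# Adaptive Graph-Constrained Group Testing Above Vertex Connectivity 2k

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies noiseless group testing for up to $k$ defective vertices of an $n$-vertex graph, where each pool must be the vertex set of a walk of unrestricted length. The two-stage guarantee of Sihag, Tajer, and Mitra requires rapid mixing and exceeds the counting bound by at least the square of the mixing time. We show that vertex connectivity alone suffices. For fixed $\eta>0$, on every graph of connectivity at least $(2+\eta)k$, one randomized stage of $o(k+\log n)$ tests allows any unconstrained scheme to be run afterwards, with vanishing added error for each defective set. Hence $O(k\log n)$ tests suffice in two pooled stages, and $O(k\log(n/k))$ in three stages. With exactly $k=\lceil n^\theta\rceil$ defectives and fixed $0<\theta\le0.409$, two stages attain the counting bound with its leading constant. For $k=n^{o(1)}$, no bounded number of stages can lower the connectivity factor 2, and for fixed $k$ the exact threshold is $2k+1$. In the rapidly mixing regime, we also remove the mixing-time factor while keeping individual tests in the second stage and one design for all defective sets. The construction for general graphs is not claimed to be computationally efficient.**

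***Index Terms*—Adaptive algorithms, counting bound, group testing, hypergraphs, vertex connectivity.**

## I. Introduction

Group testing locates up to $k$ defectives among $n$ items through tests that report whether a pool contains a defective. Each test returns one bit, so about $\log_2\binom nk\ge k\log_2(n/k)$ tests are necessary. When arbitrary pools are allowed, two stages of parallel tests reach the order of this *counting bound* [2].

In applications such as network monitoring, the items are vertices of a graph and a test has to travel along its edges. Sihag, Tajer, and Mitra [1] gave a two-stage framework for this setting, in which random walks filter the population and the remaining candidates are tested individually. Suppose that the edge weights lie in $[w,1]$, the weighted degrees are at least $\nu$, the mixing time is $\varpi$, and the largest ratio of stationary probabilities is $\pi_{\sf ratio}$. Their main result [1, Theorem 1] guarantees recovery with probability $1-\epsilon$ from

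$$O\Big(\varpi^2\pi_{\sf ratio}\big(k\log\tfrac nk+\log\tfrac1\epsilon\big)\Big)\ \text{ tests, provided that }\ k=O\Big(\frac{\nu w}{\varpi^2\pi_{\sf ratio}}\Big).\tag{1}$$

This leaves a gap to the counting bound and excludes slowly mixing graphs. We ask how much connectivity a scheme with few stages needs in order to close the gap, with no assumption on mixing or on the balance of the degrees.

### A. Related Literature

*Adaptivity:* Without constraints, De Bonis, Gąsieniec, and Vaccaro [2] obtained $O(k\log(n/k))$ tests in two stages. Coja-Oghlan et al. [3] found the optimal leading constants for one and two stages when $k=\lceil n^\theta\rceil$. See [4] for a survey.

*Pooling constraints:* Non-adaptive random walk designs are due to Cheraghchi et al. [5], and they also lose a factor $\varpi^2$. For defective *edges*, Harvey et al. [6] routed tests through disjoint spanning trees. Our use of a defect-free set to carry other tests follows their idea. Also for edges, Spang and Wootters [7] obtained $O(k^2\log(|E|/k))$ non-adaptive tests under edge expansion or edge connectivity of order $k\log n$. Karbasi and Zadimoghaddam [8] gave a 2-approximation of the optimal number of tests when the number of stages is unlimited.

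*Vertex connectivity:* Censor-Hillel, Ghaffari, and Kuhn [9] showed that a $\kappa$-connected graph has a random connected dominating set that contains each vertex with probability $O((\log n)/\kappa)$. They also showed that this logarithm is unavoidable. Attaching standard designs to such sets gives order-optimal testing when $\kappa\ge Ck\log n$. This is the best guarantee from connectivity alone that we know how to derive directly from published work.

### B. Contributions

Theorem 1 shows that, at connectivity $(2+\eta)k$, the graph constraints cost only one extra stage and a lower-order number of tests. This replaces the hypothesis of (1) by a much weaker one and removes the logarithm from the condition $\kappa\ge Ck\log n$. The guarantee holds with high probability for each defective set.

Theorem 2 keeps the format and the uniform guarantee of [1]. It removes the factor $\varpi^2\pi_{\sf ratio}$ from (1) over a wider range of $k$. It also extends that format, with an explicit overhead, to all $(2k+1)$-connected graphs.

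Theorems 3 and 4 are converses. They show that connectivity $2k$ is insufficient when $k=n^{o(1)}$, and that a second pooled stage is necessary when $k\ge2$ and $\kappa$ are fixed.

## II. Preliminaries

Let $G=(V,E)$ be a connected simple graph with $|V|=n$. The defective set $\mathcal K\subseteq V$ satisfies $|\mathcal K|\le k$, where $k\ge1$ is known. A pool tests *positive* if it meets $\mathcal K$ and *negative* otherwise. We write $N(D)$ for the set of vertices that have a neighbor in $D$. Throughout, $\epsilon\in(0,1/2)$.

*Definition 1 (Graph-constrained pool):* A pool is graph-constrained if it is the vertex set of a walk or, equivalently, if it induces a connected subgraph.

Walks may revisit vertices, as they do in Algorithm 1 and Theorem 1 of [1] (although Definition 6 there is phrased through induced paths and cycles). We design the walks freely and do not limit their length, except in Remark 3.

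*Definition 2 (Stages and guarantees):* An $s$-stage scheme performs $s$ batches of tests, each chosen from earlier outcomes and internal randomness. Its *error* on $\mathcal K$ is the probability that it does not output $\mathcal K$. A guarantee is *uniform* if a single realization of the design works for all $\mathcal K$ with $|\mathcal K|\le k$.

*Definition 3 (Connectivity):* $G$ is $\kappa$-connected if $n>\kappa$ and $G$ stays connected after the deletion of any set of fewer than $\kappa$ vertices. For $\kappa\ge2k+1$, define

$$\gamma\triangleq\frac{\kappa-2k}{\kappa-k},\qquad\Lambda\triangleq4k+5+2\log_2n,\qquad\alpha\triangleq\frac{\gamma^2}{20\,\Lambda^{1-\gamma}}.\tag{2}$$

Note that $1-\gamma=k/(\kappa-k)\in(0,1)$.

*Definition 4 (Mixing parameters):* Let the edges have weights in $(0,1]$, with all weighted degrees at least $\nu$. Consider the walk that selects edges in proportion to their weights. Denote its stationary distribution by $\pi$, its extreme values by $\pi_{\min}$ and $\pi_{\max}$, and set $\pi_{\sf ratio}=\pi_{\max}/\pi_{\min}$. As in [1], $\varpi$ is the first time from which the walk, for every starting vertex, is within $\pi_{\max}/n$ of $\pi$ in the $\ell_\infty$ norm.

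## III. Graph-Constrained Pooling

### A. Random Backbones

Our pools are built around random connected sets, which we call *backbones*. A backbone should have a reasonable chance of avoiding all defectives while passing next to a prescribed vertex. The following lemma is the main technical result.

**Lemma 1 (Backbones from connectivity):** *Let $G$ be $\kappa$-connected with $\kappa\ge2k+1$. For every $r\in V$ there is a distribution $\mathcal D_r$ on connected sets $D\ni r$ such that, for all $v\in V$ and all $\mathcal K\subseteq V\setminus\{r\}$ with $|\mathcal K|\le k$,*

$$\mathbb P\big(D\cap\mathcal K=\varnothing,\ v\in N(D)\big)\ge\alpha.\tag{3}$$

*Proof:* See Appendix D. □

The proof samples disjoint connected pieces of $G$ and then adds further pieces to repair the gaps. Given that the sample avoids the defectives, the expected number of defective repair pieces is at most $k/(\kappa-k)$ plus a small error. This ratio is below one exactly when $\kappa>2k$.

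**Lemma 2 (Backbones from mixing):** *If $k\le\nu/(24\varpi\pi_{\sf ratio})$, there is a random connected set $D$ with $|D|\le n/(4k)$ for which the probability in (3) is at least $1/2$, for all $v\in V$ and all $\mathcal K\subseteq V$ with $|\mathcal K|\le k$.*

*Proof:* See Appendix B. □

### B. Test Construction

For a nonempty connected set $B$ and any $A\subseteq V$, define

$$P(B,A)\triangleq B\cup\big(A\cap N(B)\big).\tag{4}$$

This pool is connected. If $B\cap\mathcal K=\varnothing$ and $\mathcal K\subseteq N(B)$, it has the same outcome as $A$. Thus $B$ needs to be adjacent only to the defectives, and need not dominate the graph. The following single stage searches for such a set.

**Algorithm 1: Backbone Search**

1. Draw $q=\lceil\log_2(2/\epsilon)\rceil$ independent uniform roots $r_1,\dots,r_q\in V$.
2. For each $i$, draw $\lceil\alpha^{-1}\ln(2k/\epsilon)\rceil$ independent pools from $\mathcal D_{r_i}$.
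3. Test all these pools in parallel. If all are positive, declare failure.
4. Take the first $i$ that has a negative pool, and return the union $B$ of its negative pools.

## IV. Algorithms and Main Results

### A. Graphs With Connectivity Above 2k

Any unconstrained scheme can be converted as follows.

1. **Search:** Run Algorithm 1 to obtain $B$.
2. **Simulation:** Run the unconstrained scheme, replacing each of its pools $A$ by $P(B,A)$.

**Theorem 1 (One stage removes the constraints):** *Let $G$ be $\kappa$-connected with $\kappa\ge2k+1$. This conversion turns an unconstrained $s$-stage scheme with at most $T$ tests into a graph-constrained $(s+1)$-stage scheme with at most $T+T_{\sf S}$ tests, where*

$$T_{\sf S}=\Big\lceil\log_2\frac2\epsilon\Big\rceil\Big\lceil\frac1\alpha\ln\frac{2k}\epsilon\Big\rceil=O\Big(\gamma^{-2}(k+\log n)^{\frac k{\kappa-k}}\log\frac k\epsilon\,\log\frac1\epsilon\Big).\tag{5}$$

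*For each $\mathcal K$ with $|\mathcal K|\le k$, the error increases by at most $\epsilon$.*

**Corollary 1 (Counting bound):** *Fix $\eta>0$, let $n\to\infty$, and let $G$ have connectivity at least $(2+\eta)k$. Then one can take $T_{\sf S}=o(k+\log n)$ and $\epsilon=o(1)$. Moreover, the following suffice for error $o(1)$ on each defective set:*

1. *two stages and $O(k\log n)$ tests;*
2. *three stages and $O(k\log(n/k))$ tests, with a scheme that either outputs $\mathcal K$ or declares failure;*
3. *$(1+\delta)k\log_2(n/k)$ tests, when $|\mathcal K|=k=\lceil n^\theta\rceil$ for fixed $\theta\in(0,1)$ and $\delta>0$. This takes two stages if $\theta\le\ln2/(1+\ln2)$, and three otherwise.*

*Proof:* See Appendix A for both results. □

Part 1 is order-optimal for $k\le n^{1-\Omega(1)}$, and part 2 is order-optimal for all $k$. For fixed $k$, the choice $\eta=1/k$ covers every $(2k+1)$-connected graph.

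*Remark 1 (Mixing implies connectivity):* Suppose that $S$ separates $G$, and start the walk of Definition 4 in a component of $G-S$ of stationary mass at most $1/2$. After $\varpi$ steps its total variation distance from $\pi$ is at most $\pi_{\max}/2\le1/4$. It has therefore left the component with probability at least $1/4$. Each step enters $S$ with probability at most $|S|/\nu$, so $|S|\ge\nu/(4\varpi)$.

Thus the hypothesis of (1), with implied constant at most $1/24$, forces connectivity at least $6k$. The converse fails. The $2k$-th power of a cycle is $4k$-connected, but its mixing time is $\Omega(n/k)$.

### B. Filtration and Isolation With a Uniform Guarantee

We next return to the two-stage format of [1].

1. **Filtration:** Test $T_{\sf F}$ independent pools $P(D,A)$. Here $D$ is a random backbone, and $A$ independently includes each vertex with probability $1/(2k)$. Let $\mathcal H$ consist of the vertices that lie in no negative pool.
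2. **Isolation:** Test the members of $\mathcal H$ individually.

**Theorem 2 (Uniform two-stage testing):** *Assume one of the following:*

1. *$k\le\nu/(24\varpi\pi_{\sf ratio})$, in which case set $\sigma=1/2$;*
2. *$G$ is $\kappa$-connected with $\kappa\ge2k+1$, in which case set $\sigma=\alpha/2$.*

*There is a backbone distribution such that, for*

$$T_{\sf F}=\Big\lceil\frac8\sigma\Big(2k\ln\frac{en}k+\ln\frac1\epsilon\Big)\Big\rceil,\tag{6}$$

*with probability at least $1-\epsilon$ we have $\mathcal K\subseteq\mathcal H$ and $|\mathcal H|\le2k-1$ simultaneously for all $|\mathcal K|\le k$. On this event, $T_{\sf F}+2k-1$ tests recover every defective set.*

*Proof:* See Appendix B. □

*Remark 2 (Comparison with (1)):* Case 1 saves the full factor $\varpi^2\pi_{\sf ratio}$ in the number of tests. It also admits values of $k$ that are larger by a factor of order $\varpi/w$.

*Remark 3 (Pooling capacity):* Our pools can be longer than those of [1]. A connected set of $p$ vertices can be traversed with $2p-1$ visits. Its outcome is therefore the OR of at most $\lceil2p/\ell\rceil$ walks with at most $\ell$ visits each.

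In case 1 the expected pool size is below $n/k$, so a capacity $\ell$ multiplies the expected number of filtration tests by at most $1+2n/(k\ell)$. On regular graphs, at the capacity $\ell=\Theta(n/(k\varpi))$ used in [1], the overhead is $O(\varpi)$ in place of $\varpi^2$.

### C. Necessary Conditions

Both converses allow randomized schemes.

**Theorem 3 (Connectivity 2k):** *For every $n\ge2k+1$ there is a $2k$-connected graph on $n$ vertices with the following property. If a graph-constrained $s$-stage scheme uses at most $T$ tests and has error at most $1/2$ on each set of $k$ defectives, then*

$$(2T+1)^s\ge\tfrac12\lfloor n/k\rfloor.$$

**Theorem 4 (One pooled stage):** *Fix $k\ge2$ and $\kappa\ge2k+1$. For all large $n$ there is a $\kappa$-connected graph on $n$ vertices with the following property. A scheme consisting of one graph-constrained stage and one stage of individual tests, with error at most $1/2$ on each $|\mathcal K|\le k$, needs*

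$$\Omega\Big(\log n\cdot\Big(\frac{\log n}{\log\log n}\Big)^{(k-1)/\kappa}\Big)\ \text{ tests.}$$

*Proof:* See Appendix E for both results. □

*Remark 4 (Sharpness):* For bounded $s$ and $k=n^{o(1)}$, Theorem 3 requires $n^{1/s-o(1)}$ tests. In this range the factor 2 in Corollary 1 is therefore optimal. For fixed $k$, the worst-case two-stage cost drops from $\Omega(\sqrt n)$ at connectivity $2k$ to $\Theta(\log n)$ at connectivity $2k+1$. By Theorem 4, the format of Section IV-B cannot achieve this cost when $k\ge2$.

## V. Conclusions

On graphs of connectivity at least $(2+\eta)k$, one preliminary stage of lower-order cost reduces noiseless testing with walks of unrestricted length to unconstrained testing. The connectivity factor is optimal for $k=n^{o(1)}$.

Two questions remain open. For growing $k$ and connectivity exactly $2k+1$, the bound (5) is polynomial in $k$ and $\log n$ but may exceed the counting bound. Also, Lemma 1 uses the minimax theorem on an exponentially large game, and we have not given a polynomial-time sampler.

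## Appendix A: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix $\mathcal K$. Since $n>2k$, all roots are defective with probability at most $2^{-q}\le\epsilon/2$. Otherwise, condition on the roots and let $r_i$ be the first non-defective one. Every pool drawn for an earlier root is positive.

By Lemma 1, a given $v\in\mathcal K$ is adjacent to no negative pool of $r_i$ with probability at most $\epsilon/(2k)$. So, with overall probability at least $1-\epsilon$, the algorithm returns a set $B$ with $\mathcal K\subseteq N(B)$. This includes the case $\mathcal K=\varnothing$, in which all pools are negative.

The set $B$ is a union of negative connected sets through a common root, so it is connected and defect-free. By (4), all simulated outcomes then equal the unconstrained ones. □

*Proof of Corollary 1.* We have $\gamma\ge\eta/(1+\eta)$. Taking $\epsilon=1/\Lambda$ gives $T_{\sf S}=O(\Lambda^{1-\gamma}\log^2\Lambda)=o(k+\log n)$. Since $n>2k$, this is also $o(k\log(n/k))$. It remains to choose the unconstrained scheme.

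For part 1, use the standard Bernoulli design [4]. Draw $\lceil2e(k+1)\ln n\rceil$ pools, each including every item independently with probability $1/(k+1)$, and output the items that lie in no negative pool. Each pool clears a given non-defective with probability at least $1/(e(k+1))$. The error is thus at most $1/n$.

For part 2, use the result of [2] that a fixed family of $O(k\log(n/k))$ pools leaves a set $\mathcal H$ of at most $2k-1$ candidates containing any given set of at most $k$ defectives. The simulated outcomes are always those of $\mathcal K\cap N(B)$, so $|\mathcal H|\le2k-1$. In the third stage, test each candidate individually and also test $V\setminus\mathcal H$, which is connected. If this last pool is negative, the positive candidates are exactly $\mathcal K$. Otherwise, declare failure.

For part 3, [3, Theorems 1.2 and 1.3] state the following for every fixed $\delta'>0$. A uniformly random set of size $k=\lceil n^\theta\rceil$ can be recovered with probability $1-o(1)$ in one stage with

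$$(1+\delta')\max\Big\{\frac\theta{\ln^22},\frac{1-\theta}{\ln2}\Big\}n^\theta\ln n$$

tests, and in two stages with $(1+\delta')\frac{1-\theta}{\ln2}n^\theta\ln n$ tests. The two bounds coincide for $\theta\le\ln2/(1+\ln2)$. Randomly relabeling the items gives the same guarantee for each fixed set. Take $\delta'=\delta/2$. □

## Appendix B: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Since $\nu\le n$, we have $\nu\pi_{\min}\le1$ and $\pi_{\sf ratio}\le n/2$. Hence, after $\varpi$ steps from any vertex, the walk is at $u$ with probability at least $\pi_u-\pi_{\max}/n\ge\pi_{\min}/2$.

Let $a=\lceil4/(\nu\pi_{\min})\rceil$, and let $D$ be the vertex set of a stationary walk of $a\varpi$ steps. The number of visits is

$$a\varpi+1\le\frac{6\varpi}{\nu\pi_{\min}}\le\frac1{4k\pi_{\max}}\le\frac n{4k}.$$

By a union bound, $D$ meets $\mathcal K$ with probability at most $1/4$. Every $v$ has at least $\nu$ neighbors. Inspecting the walk at multiples of $\varpi$ gives $\mathbb P(v\notin N(D))\le(1-\nu\pi_{\min}/2)^a\le e^{-2}<1/4$. □

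*Proof of Theorem 2.* In case 1, use Lemma 2. In case 2, use Lemma 1 with a fresh uniform root for each pool. In both cases, the probability in (3) is at least $\sigma$ for all $v$ and $\mathcal K$.

Fix $\mathcal K$ and a set $Z\subseteq V\setminus\mathcal K$ of size $k$. Condition on a backbone $D$ that avoids $\mathcal K$, and let $z=|Z\cap N(D)|$. The pool $P(D,A)$ is negative and meets $Z$ with probability at least

$$\Big(1-\frac1{2k}\Big)^k\Big(1-\Big(1-\frac1{2k}\Big)^z\Big)\ge\frac z{8k}.$$

Since $\mathbb E[z\,\mathbf 1\{D\cap\mathcal K=\varnothing\}]\ge k\sigma$, the unconditional probability is at least $\sigma/8$.

There are at most $(en/k)^{2k}$ pairs $(\mathcal K,Z)$. By (6), with probability at least $1-\epsilon$ every pair has such a pool. Then $\mathcal H$ contains at most $k-1$ non-defectives, whichever set is defective. The inclusion $\mathcal K\subseteq\mathcal H$ always holds. □

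## Appendix C: Auxiliary Results

Let $(X,\mathcal E)$ be a hypergraph with a root $r\in X$ and $m$ nonempty hyperedges, where repetitions are allowed. For $U\subseteq X$ and $F\subseteq\mathcal E$, write $(U,F)$ for the hypergraph on $U$ with hyperedges $f\cap U$, $f\in F$.

We say that $U$ *supports* $A\subseteq\mathcal E$ if:

- $r\in U$, and every member of $A$ meets $U$;
- $(U,\mathcal E\setminus S)$ is connected for every $S\subseteq A$ with $|S|<\kappa$.

A set that supports $A$ also supports every subset of $A$.

We use Mader's theorem [10]. Call an edge of a $\kappa$-connected graph *critical* if deleting it destroys $\kappa$-connectivity. The theorem states that every cycle of critical edges contains a vertex of degree exactly $\kappa$. The way we apply it is due to Cheriyan and Thurimella [11].

**Lemma 3 (Pruning):** *If $U$ supports $A$, then some union of at most $2|A|+1$ components of $(U,\mathcal E\setminus A)$ supports $A$.*

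*Proof:* Call these components blocks, and assume that there are at least two. The hyperedges joining a block to the rest of $U$ belong to $A$, and deleting them disconnects $U$. So every block meets at least $\kappa$ members of $A$. If $|A|=\kappa$, the block of $r$ alone supports $A$. Assume now that $|A|>\kappa$.

For a family $\mathcal Q$ of blocks, let $\Gamma(\mathcal Q)$ be the simple graph on $A$ in which two hyperedges are adjacent if they meet a common block of $\mathcal Q$. Suppose that every member of $A$ meets a block of $\mathcal Q$. For $S\subseteq A$ with $|S|<\kappa$, the incidence graph between $\mathcal Q$ and $A\setminus S$ has no isolated vertex. Consequently,

$$\big(\textstyle\bigcup\mathcal Q,\ \mathcal E\setminus S\big)\text{ is connected}\iff\Gamma(\mathcal Q)-S\text{ is connected}.\tag{7}$$

In particular, the graph $\Gamma$ defined by all blocks is $\kappa$-connected.

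Let $\mathcal Q_0$ contain the block of $r$ and one block meeting each member of $A$. Then $\Gamma(\mathcal Q_0)$ has minimum degree at least $\kappa-1$. Add to it an inclusion-minimal set $Z$ of further edges of $\Gamma$ that makes it $\kappa$-connected. Every edge of $Z$ is critical, and every vertex on a cycle in $Z$ would have degree at least $\kappa+1$. By Mader's theorem $Z$ is a forest, so $|Z|<|A|$.

For each edge of $Z$, add to $\mathcal Q_0$ one block that produces it. The resulting family has at most $2|A|$ blocks, and its union supports $A$ by (7). □

**Lemma 4 (Avoiding k hyperedges):** *Let $|X|\ge2$, $m\le n^2$, and $\kappa\ge2k+1$. Suppose that $(X,\mathcal E)$ stays connected after the deletion of any set of fewer than $\kappa$ hyperedges. There is a random $F\subseteq\mathcal E$ such that, for all $x\in X$ and all $J\subseteq\mathcal E$ with $|J|\le k$,*

$$\mathbb P\big(F\cap J=\varnothing,\text{ and }x\text{ is connected to }r\text{ in }(X,F)\big)\ge5\alpha.\tag{8}$$

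*Proof:* Since $m\ge\kappa>k$, it suffices to treat $|J|=k$. By the minimax theorem for finite games, it then suffices to fix an arbitrary distribution $\mu$ of $(x,J)$ and to construct $F$, independent of $(x,J)$, for which (8) holds on average over $\mu$. Define

$$c(f)=\mu(f\in J),\qquad\text{so that}\qquad\textstyle\sum_fc(f)=k.$$

**Step 1: Nested vertex sets.** Let $L=\lfloor\log_2m\rfloor+1$, $\rho_0=0$, and $\rho_i=2^i/m$ for $1\le i\le L$. Set $\mathcal E_i=\{f:c(f)\ge\rho_i\}$. Then $\mathcal E_0=\mathcal E$, and $\mathcal E_L=\varnothing$ because $\rho_L>1$. The *level* of $f$ is $\lambda(f)=\max\{i:f\in\mathcal E_i\}$.

The set $X_{-1}=X$ supports $\mathcal E_0$. For $i=0,\dots,L$ in turn, call the components of $(X_{i-1},\mathcal E\setminus\mathcal E_i)$ the *$i$-blocks*. By Lemma 3, choose a union $X_i$ of at most $2|\mathcal E_i|+1$ of them that supports $\mathcal E_i$.

For $\rho\in[\rho_i,\rho_{i+1})$ with $0\le i<L$, write $X(\rho)=X_i$. These sets shrink as $\rho$ grows, and they stay fixed for the rest of the proof.

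**Step 2: A potential.** For a cost vector $b$ with $0\le b\le c$, let $M_b(\rho)$ be the number of components of $(X(\rho),\{f:b(f)\le\rho\})$. Define

$$\Phi(b)=\int_0^{\rho_L}\big(M_b(\rho)-1\big)\,d\rho.$$

This function is nondecreasing in $b$. On $[\rho_i,\rho_{i+1})$ we have $M_c(\rho)-1\le2|\mathcal E_i|$. Hence

$$\Phi(c)\le2\sum_f\rho_{\lambda(f)+1}\le2\sum_f\Big(2c(f)+\frac2m\Big)=4k+4.\tag{9}$$

Let $b^f$ denote $b$ with coordinate $f$ set to zero. We claim that

$$\sum_f\big(\Phi(b)-\Phi(b^f)\big)\ge\kappa\,\Phi(b)-\sum_fb(f).\tag{10}$$

This is a degree count of the kind used to analyze random contraction [12]. Fix $\rho\in[\rho_i,\rho_{i+1})$, and suppose that $f$ meets $d_f$ of the $M_b(\rho)$ components. If $d_f\ge2$, then $c(f)\ge b(f)>\rho$, so $f\in\mathcal E_i$. When $M_b(\rho)\ge2$, each component meets at least $\kappa$ such hyperedges, because $X_i$ supports $\mathcal E_i$. Therefore

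$$\sum_f\big(M_b(\rho)-M_{b^f}(\rho)\big)=\sum_{f:\,d_f\ge2}(d_f-1)\ge\kappa\big(M_b(\rho)-1\big)-|\{f:b(f)>\rho\}|.$$

This also holds when $M_b(\rho)=1$. Integrating over $\rho$ proves (10).

**Step 3: Repair.** For every $0\le b\le c$ there is a set $Y(b)\subseteq\mathcal E$ such that

$$\sum_{f\in Y(b)}b(f)\le\Phi(b),\quad\text{and each }i\text{-block, }0\le i\le L,\text{ lies in one component of }(X,Y(b)).\tag{11}$$

To construct it, start from $Y=\varnothing$ and scan the hyperedges in nondecreasing order of $b$, as in Kruskal's algorithm. Add $f$ whenever $f\cap X(b(f))$ meets at least two components of the current $(X,Y)$. Once $f$ has been scanned, $f\cap X(b(f))$ lies within one component.

If $f\notin\mathcal E_i$, then $b(f)<\rho_i$, and so $X(b(f))\supseteq X_{i-1}$. This proves the statement about blocks.

For the cost, fix $\rho<\rho_L$. After all hyperedges with $b(f)\le\rho$ have been scanned, at most $M_b(\rho)$ components of $(X,Y)$ meet $X(\rho)$. Each hyperedge added later merges at least two components meeting $X(\rho)$, since $X(b(f))\subseteq X(\rho)$. Hence $|\{f\in Y(b):b(f)>\rho\}|\le M_b(\rho)-1$. Integration gives (11).

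**Step 4: Sampling.** Give the hyperedges independent exponential arrival times of rate one, independent of $(x,J)$. Let $H_t$ be the set that has arrived by time $t$. For $H\subseteq\mathcal E$, define

$$c_H(f)=\mu\big(f\in J,\ J\cap H=\varnothing\big).$$

Then $0\le c_H\le c$ and $c_{H\cup\{f\}}\le(c_H)^f$. Moreover, $\mathbb P(J\cap H_t=\varnothing)=e^{-kt}$, so $\mathbb E\sum_fc_{H_t}(f)=ke^{-kt}$.

Let $\varphi(t)=\mathbb E\,\Phi(c_{H_t})$. The process $H_t$ is a finite Markov chain in which each absent hyperedge is added at rate one. Monotonicity of $\Phi$ and (10) give

$$\varphi'(t)=\mathbb E\sum_f\big(\Phi(c_{H_t\cup\{f\}})-\Phi(c_{H_t})\big)\le-\kappa\varphi(t)+ke^{-kt}.$$

Multiplying by $e^{\kappa t}$, integrating, and using (9), we obtain

$$\varphi(t)\le(4k+4)e^{-\kappa t}+\frac k{\kappa-k}\,e^{-kt}.\tag{12}$$

Set $F=H_t\cup Y(c_{H_t})$. Given $H_t=H$, the probability that $J$ avoids $H$ but meets $Y(c_H)$ is at most $\sum_{f\in Y(c_H)}c_H(f)\le\Phi(c_H)$. By (12),

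$$\mathbb P(F\cap J=\varnothing)\ge e^{-kt}-\varphi(t)\ge\gamma e^{-kt}-(4k+4)e^{-\kappa t}.\tag{13}$$

**Step 5: Reaching the root.** We prove the following by downward induction on $i\in\{0,\dots,L\}$. For each $y\in X_{i-1}$ there is an event $\mathcal G(i,y)$, determined by $H_t\cap\mathcal E_i$, on which $y$ is connected to $r$ in $(X,F)$, and which fails with probability at most $(L-i)e^{-\kappa t}$. Recall from (11) that $F$ connects each block for *every* value of $H_t$.

For $i=L$, the set $X_{L-1}$ is a single $L$-block containing $r$, so the sure event works. For $i<L$ and $y\in X_i$, take $\mathcal G(i+1,y)$.

Otherwise, the $i$-block of $y$ is a proper subset of $X_{i-1}$. Since $X_{i-1}$ supports $\mathcal E_i$, this block meets distinct hyperedges $f_1,\dots,f_\kappa\in\mathcal E_i$. List them so that their levels satisfy $i\le j_1\le\dots\le j_\kappa$. Since $X_{j_a}$ supports $\mathcal E_{j_a}$, we can fix $y_a\in f_a\cap X_{j_a}$.

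Let $\mathcal A_a$ be the event that $f_a$ is the first member of the list that lies in $H_t$, and put

$$\mathcal G(i,y)=\bigcup_{a=1}^\kappa\big(\mathcal A_a\cap\mathcal G(j_a+1,y_a)\big).$$

On this event, $y$ reaches $y_a$ through its block and $f_a$, and $y_a$ reaches $r$. The event $\mathcal A_a$ involves only levels at most $j_a$, so it is independent of $\mathcal G(j_a+1,y_a)$. The failure probability is thus at most

$$e^{-\kappa t}+\sum_a\mathbb P(\mathcal A_a)(L-j_a-1)e^{-\kappa t}\le(L-i)e^{-\kappa t}.$$

This completes the induction. Taking $i=0$, the vertex $x$ is disconnected from $r$ with probability at most $Le^{-\kappa t}$.

**Step 6: Choice of $t$.** We have $4k+4+L\le\Lambda$. By (13) and Step 5, the probability in (8) is at least $e^{-kt}\big(\gamma-\Lambda e^{-(\kappa-k)t}\big)$. Choose $t>0$ with $e^{-(\kappa-k)t}=\gamma/(2\Lambda)$. The bound becomes

$$\frac\gamma2\Big(\frac\gamma{2\Lambda}\Big)^{1-\gamma}\ge\frac{\gamma^2}{4\Lambda^{1-\gamma}}=5\alpha.\qquad\square$$

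## Appendix D: Proof of Lemma 1

We pass from $G$ to a hypergraph, as Cheriyan and Salavatipour [13] did for packing Steiner trees. The tool is the following theorem of Hind and Oellermann [14] (see also [15, Theorem 1.3]). Suppose that every two vertices in a set of *terminals* are joined by $\kappa$ paths that share no edge and no non-terminal. Then, for any edge between two non-terminals, either its deletion or its contraction preserves this property.

Let the terminal set $X$ contain $r$, and each other vertex independently with probability $1/(k+1)$. If $X=\{r\}$, set $D=\{r\}$.

Otherwise, subdivide every edge between two terminals by a new non-terminal. The required paths exist by Menger's theorem. Delete or contract edges between non-terminals until none remain, and discard isolated non-terminals. Each remaining non-terminal defines a hyperedge $f\subseteq X$, namely its neighborhood.

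Let $W_f\subseteq V\setminus X$ be the set of original vertices represented by this non-terminal, with $W_f=\varnothing$ for a subdividing vertex. The sets $W_f$ are pairwise disjoint, and each $f\cup W_f$ is connected in $G$.

There are at most $n+\binom n2\le n^2$ hyperedges. Deleting fewer than $\kappa$ of them leaves intact one of the $\kappa$ paths between any two terminals. So Lemma 4 applies. Draw $F$ from it, and let $D$ be the component of $r$ in the subgraph of $G$ induced by $X\cup\bigcup_{f\in F}W_f$.

Now fix $v$ and $\mathcal K$ as in the statement. The vertex $v$ has at least $\kappa-k\ge k+1$ neighbors outside $\mathcal K$. Hence $X$ avoids $\mathcal K$ and contains a neighbor $x$ of $v$ with probability at least

$$\Big(1-\frac1{k+1}\Big)^k\Big(1-\Big(1-\frac1{k+1}\Big)^{k+1}\Big)\ge e^{-1}(1-e^{-1})>\frac15.$$

Condition on such an $X$. If $X=\{r\}$, the event in (3) holds. Otherwise, the set $J=\{f:W_f\cap\mathcal K\ne\varnothing\}$ has at most $k$ members, because the $W_f$ are disjoint. With probability at least $5\alpha$, the set $F$ avoids $J$ and connects $x$ to $r$. In that case $D\cap\mathcal K=\varnothing$ and $x\in D$, which proves (3). □

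## Appendix E: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We adapt the endpoint count for rings from [6]. Place the vertices on a cycle and join those at cyclic distance at most $k$. This graph is $2k$-connected [16]. Mark $M=\lfloor n/k\rfloor$ disjoint runs of $k$ consecutive vertices, and let $\mathcal K$ be a uniformly random run.

No edge jumps over a run. Hence the runs met by a connected pool form a cyclic interval, possibly empty or full. As $\mathcal K$ moves around the cycle, the outcome of each pool changes at most twice. Given the earlier outcomes, a stage therefore has at most $2T+1$ outcome vectors.

For each value of its internal randomness, the scheme has at most $(2T+1)^s$ transcripts. Its success probability is thus at most $(2T+1)^s/M$. □

*Proof of Theorem 4.* The graph iterates a set-cover gadget, in the spirit of the hardness construction of Kortsarz and Nutov [17]. Constants may depend on $k$ and $\kappa$. Let $h=\lfloor\ln n/(6\kappa\ln\ln n)\rfloor$.

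Start with a clique of $h$ vertices, called the bag of depth 1. For every bag of depth $j\le2h$ and every $\kappa$-subset $S$ of it, create a bag of depth $j+1$ and join all its vertices to all of $S$. Bags of depth at most $2h$ have $h$ vertices each.

There are $\binom h\kappa^{2h}\le n^{1/3}$ bags of depth $2h+1$, and at most $hn^{1/3}$ vertices of smaller depth. Divide the remaining vertices as evenly as possible among the deepest bags, so that each has at least $\sqrt n$ vertices. The graph is $\kappa$-connected, since it arises from a $\kappa$-connected clique by repeatedly adding a vertex with $\kappa$ neighbors.

Choose a random branch $B_1,\dots,B_{2h+1}$, where $B_{j+1}$ is attached to a uniform $\kappa$-subset $S_j\subseteq B_j$. The defectives are a uniform vertex $x\in B_{2h+1}$ and $k-1$ *blockers*, drawn independently and uniformly from $B_{h+1}\cup\dots\cup B_{2h}$. Call a pool *useful* if it meets $B_{2h+1}$ and contains no blocker. We claim that every fixed connected pool $P$ satisfies

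$$\mathbb P(P\text{ is useful})=O\big(h^{-(k-1)/\kappa}\big).\tag{14}$$

If $P$ has no vertex of depth at most $h$, it lies within one bag of depth $h+1$ and its descendants. It is then useful with probability at most $\binom h\kappa^{-h}\le1/h$.

Otherwise, to be useful $P$ must meet $S_j$ for all $h<j\le2h$. For these $j$, let $I_j$ indicate that $P$ meets all of $S_{h+1},\dots,S_{j-1}$, and set

$$a_j=\frac{|B_j\setminus P|}h,\qquad p_j=\binom{a_jh}\kappa\Big/\binom h\kappa.$$

The events $\{I_j=1,\ P\cap S_j=\varnothing\}$ are disjoint, so $\sum_j\mathbb E[I_jp_j]\le1$. Considering the cases $a_jh\ge2\kappa$ and $a_jh<2\kappa$ separately gives $a_j^\kappa\le2^\kappa p_j+(2\kappa/h)^\kappa$. By Jensen's inequality,

$$\mathbb P(P\text{ is useful})\le\mathbb E\Big[\Big(\frac1h\sum_jI_ja_j\Big)^{k-1}\Big]\le\Big(\frac1h\sum_j\mathbb E[I_ja_j^\kappa]\Big)^{\frac{k-1}\kappa}\le\Big(\frac{2^\kappa}h+\Big(\frac{2\kappa}h\Big)^\kappa\Big)^{\frac{k-1}\kappa}.$$

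This proves (14).

Consider a scheme with at most $T$ tests, and condition on its randomness, the branch, and the blockers. In the first stage, only the outcomes of useful pools depend on $x$. If there are at most $\frac14\log_2n$ useful pools, that stage has at most $n^{1/4}$ outcome vectors. For each of them, the individual tests have at most $T+1$ outcome vectors. The conditional success probability is then at most $(T+1)n^{-1/4}$.

Markov's inequality and (14) now give

$$\frac12\le O\Big(\frac{T\,h^{-(k-1)/\kappa}}{\log n}\Big)+(T+1)n^{-1/4}.$$

Hence $T=\Omega\big(h^{(k-1)/\kappa}\log n\big)$. □

## References

[1] S. Sihag, A. Tajer, and U. Mitra, "Adaptive graph-constrained group testing," *IEEE Trans. Signal Process.*, 2022, doi: 10.1109/TSP.2021.3137026.

[2] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, no. 5, 2005.

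[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, 2021, arXiv:1911.02287.

[4] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, 2019.

[5] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[6] N. Harvey, M. Pătraşcu, Y. Wen, S. Yekhanin, and V. Chan, "Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs," in *Proc. IEEE INFOCOM*, 2007.

[7] B. Spang and M. Wootters, "Unconstraining graph-constrained group testing," in *Proc. APPROX/RANDOM*, 2019, arXiv:1809.03589.

[8] A. Karbasi and M. Zadimoghaddam, "Sequential group testing with graph constraints," in *Proc. IEEE Inf. Theory Workshop*, 2012.

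[9] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," in *Proc. ACM-SIAM SODA*, 2014, arXiv:1304.4553.

[10] W. Mader, "Ecken vom Grad n in minimalen n-fach zusammenhängenden Graphen," *Arch. Math.*, vol. 23, 1972.

[11] J. Cheriyan and R. Thurimella, "Approximating minimum-size k-connected spanning subgraphs via matching," *SIAM J. Comput.*, vol. 30, no. 2, 2000.

[12] D. Karger and C. Stein, "A new approach to the minimum cut problem," *J. ACM*, vol. 43, no. 4, 1996.

[13] J. Cheriyan and M. Salavatipour, "Packing element-disjoint Steiner trees," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[14] H. Hind and O. Oellermann, "Menger-type results for three or more vertices," *Congr. Numer.*, vol. 113, 1996.

[15] C. Chekuri and N. Korula, "A graph reduction step preserving element-connectivity and applications," in *Proc. ICALP*, 2009, arXiv:0902.2795.

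[16] F. Harary, "The maximum connectivity of a graph," *Proc. Nat. Acad. Sci. USA*, vol. 48, 1962.

[17] G. Kortsarz and Z. Nutov, "Approximating some network design problems with node costs," in *Proc. APPROX/RANDOM*, 2009.
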